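# All shapes of the relative frailty variance induced by discrete and continuous random effects in univariate and shared frailty models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative frailty variance (RFV) describes how unobserved heterogeneity among survivors changes over time, and in shared frailty models it equals the cross-ratio function minus one. Its shape is used for model selection but has been studied mostly one parametric family at a time. We determine all trajectories that time-invariant frailty models can produce when the baseline hazard is unspecified. The RFV of a $k$-point frailty has at most $2k-3$ stationary points, or $2k-4$ if there is a cure fraction, and both bounds are attained. A positive, continuous, piecewise strictly monotone function is the RFV of a frailty with at most $k$ support points if and only if it has at most $k-1$ peaks and tends to zero or infinity. If it has exactly $k-1$ peaks and rises initially, its initial value and the heights of its peaks and troughs determine the frailty distribution up to scale. For a frailty density $g$, the RFV has no more turning points than $z^2(\log g)''(z)$. Finally, if the frailty distribution is unrestricted, every positive, continuous, piecewise strictly monotone function is an RFV, even with infinitely many turning points.

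## 1 Introduction

Frailty models represent unobserved differences between observational units by a random factor acting on their hazard rates. Because frail units fail early, the distribution of this factor among survivors changes during follow-up. Its squared coefficient of variation is the relative frailty variance (Hougaard, 1984; Farrington et al., 2012). In a shared frailty model, adding one to the RFV gives the cross-ratio function (CRF) of Clayton (1978), which is estimable from clustered data (Oakes, 1989; Anderson et al., 1992). To interpret an estimated curve, one needs to know which frailty distributions could have produced it.

Farrington et al. (2012) showed that the RFV, as a function of the cumulative baseline hazard, characterizes the frailty distribution given its mean. They also derived its shape for several families, among them the power variance, extended generalized gamma, Kummer and Addams families, all of which have a monotone RFV. Unkel (2017) examined truncated and folded normal frailties. Enki et al. (2014) noted that the available time-invariant models often fail to reproduce observed patterns of association. This might mean either that the frailty varies with time or that the families in use are too rigid.

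Discrete frailties were investigated by Bardo and Unkel (2023). For supports that can be listed in increasing order, they proved that the RFV tends to infinity if there is an atom at zero and to zero otherwise. They also found non-monotone trajectories. The shapes generated by the $k$-point distribution, that is, by $k$ latent classes, were left undetermined, and their simulations never produced more than four stationary points, even for very large $k$. Descartes' rule of signs gives only a bound of order $k^3$, since the exponents in the numerator of the derivative of the RFV are sums of three support points.

This paper gives a complete description of the trajectories for $k$-point frailties, for the ordered discrete frailties of Bardo and Unkel, and for arbitrary frailties, assuming finite variance throughout these descriptions. We also give a criterion that bounds the number of turning points directly from a frailty density.

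The results rest on one observation: the derivative of the RFV, and its sensitivity to the frailty distribution at a stationary point, are both expressed by the same second-order linear differential operator. We count the resulting zeros with the classical Wronskian method of Pólya (1922); see also Karlin (1968). Our parametrization by peak and trough heights is a counterpart, for a nonlinear family, of the theorem of Davis (1957) on polynomials with prescribed critical values; see Fitzgerald and Schumaker (1969) and Eremenko (2004) for other classes of functions. Proving such statements through a proper local diffeomorphism is a standard scheme (e.g., de Boor and Pinkus, 1978). The density criterion is in the spirit of Glaser's (1980) criterion for hazard rates.

Section 2 introduces the model and terminology. Section 3 states and interprets the results, and Section 4 discusses their scope. The Appendices contain the proofs.

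## 2 Univariate and shared frailty models and their RFV

Let $Z\ge0$ be a non-degenerate random variable. Given $Z=z$, the event times $T^{(1)},\dots,T^{(J)}$, $J\ge1$, are independent with cumulative hazards $z\Lambda_0^{(j)}(t)$. Put $\Lambda_0=\sum_j\Lambda_0^{(j)}$. We require only that $\Lambda_0$ be a continuous, strictly increasing map of $[0,\infty)$ onto itself, and call such a map a *baseline*.

Let $L(s)=\mathrm E(e^{-sZ})$. Among units that are event-free at time $t$, the frailty has distribution $e^{-sz}P(Z\in dz)/L(s)$, where $s=\Lambda_0(t)$ is the generic time. Probabilities and expectations under this distribution are written $P_s$ and $\mathrm E_s$. Its mean and variance are $m=-L'/L$ and $v=-m'$. Thus
$$
\mathrm{RFV}(t)=r(\Lambda_0(t)),\qquad r=\frac{v}{m^2}=\frac{LL''}{(L')^2}-1=\Big(\frac1m\Big)'. \tag{1}
$$
For $J\ge2$ we have $\mathrm{CRF}(t,\dots,t)=1+\mathrm{RFV}(t)$ (Bardo and Unkel, 2023), so all results carry over to the CRF.

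Replacing $(Z,\Lambda_0)$ by $(\beta Z,\Lambda_0/\beta)$ with $\beta>0$ leaves the model unchanged; we call this a change of scale. If $Z$ has finite support $z_1<\dots<z_k$, then $r$ is positive and analytic on all of $\mathbb R$. In that case $r(-\infty)=0$, while $r(\infty)=0$ if $z_1>0$ and $r(\infty)=\infty$ if $z_1=0$.

A *profile* is a continuous function $\rho:[0,\infty)\to(0,\infty)$ that is strictly monotone, in alternating directions, on the intervals into which points $0<t_1<t_2<\cdots$ divide the time axis. There may be no such *turning points*, finitely many, or a sequence of them tending to infinity. The numbers $\rho(t_j)$ are the *turning values*. If there are finitely many, the limit $\rho(\infty)\in[0,\infty]$ exists. The *peaks* of $\rho$ are its local maxima, where we count $t=0$ if $\rho$ decreases initially and $t=\infty$ if $\rho$ increases ultimately.

We will use the following fact, obtained by inverting $r$ on each monotone branch.

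**Matching principle.** Two profiles $r$ and $\rho$ satisfy $\rho=r\circ\Lambda_0$ for some baseline if and only if they have the same initial value, the same sequence of turning values and, when that sequence is finite, the same limit. The baseline is then unique.

If $r$ is analytic and $\rho$ is locally absolutely continuous, so is $\Lambda_0$, and a baseline hazard rate exists.

## 3 Shapes of the RFV

### 3.1 Stationary points for the k-point distribution

We begin with an example. Let
$$
P(Z=i)\propto\exp\{-3(k-i)^2\},\qquad i=1,\dots,k.
$$
At $s=6(k-i)$ we have $P_s(Z=l)\propto\exp\{-3(l-i)^2\}$. Hence $|m(s)-i|<0.05$ and $v(s)<0.1$, so that
$$
r(s)<\frac{0.1}{(i-0.05)^2}<\frac1{(2i+1)^2}.
$$
When $m$ passes through $i\pm\frac12$, we have $v\ge\frac14$ and therefore $r\ge(2i+1)^{-2}$. The RFV thus has a peak each time one class takes over from the next, which gives at least $2k-3$ turning points. For $k=8$, the number of classes in the illustrations of Bardo and Unkel, this is thirteen. No $k$-point distribution has more.

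**Theorem 1.** *Let $Z$ have support $0\le z_1<\dots<z_k$, with $k\ge2$. The number of real zeros of $r'$, counted with multiplicity, is at most*
$$
\begin{cases}2k-3&\text{if } z_1>0,\\ 2k-4&\text{if } z_1=0.\end{cases}
$$
*For every $k$, both bounds are attained with all zeros in $(0,\infty)$.*

*Proof.* The bounds are proved in Appendix A. That they are attained follows from Theorem 2. ∎

### 3.2 The trajectories of discrete frailty models

The count in Theorem 1 and the limit at infinity turn out to be the only restrictions.

**Theorem 2.** *Let $k\ge2$. A function $\rho$ is the RFV of a model whose frailty has at most $k$ support points if and only if $\rho$ is a profile with at most $k-1$ peaks and $\rho(\infty)\in\{0,\infty\}$.*

*If $\rho$ has exactly $k-1$ peaks, these models are as follows.*

*(i) If $\rho$ increases initially, the distribution of $Z$ and the baseline $\Lambda_0$ are unique up to scale.*

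*(ii) If $\rho$ decreases initially, $r$ has exactly one stationary point in $(-\infty,0]$. For each $c\ge\rho(0)$ there is, up to scale, exactly one model in which $r$ takes the value $c$ at that point, and there are no other models.*

*Proof.* See Appendix B. ∎

A curve with $p$ peaks and limit zero or infinity therefore needs exactly $p+1$ latent classes, however high its peaks and however deep or shallow its troughs. For example, a bathtub-shaped RFV tending to infinity needs three classes, one of them cured, and three classes reproduce every such curve exactly. In case (i), the initial value and the turning values determine all class proportions and all hazard ratios between classes. The times at which the turns occur are not needed.

Bardo and Unkel (2023) describe the final monotone stretch of the RFV on the condition that such a stretch exists. It always does, and infinite ordered supports add no new shapes.

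**Corollary 1.** *Let $Z$ have finite variance and take values $z_1<z_2<\cdots$, each with positive probability. Then its RFV is a profile with finitely many turning points and limit zero or infinity. Consequently it coincides with the RFV of a model with finitely many latent classes.*

*Proof.* See Appendix D. ∎

### 3.3 Continuous frailty distributions and their RFV

For a positive density $g$ on $(0,\infty)$, define the *local shape*
$$
a(z)=1-z^2(\log g)''(z).
$$
It is constant exactly for gamma densities, where it equals the shape parameter.

**Theorem 3.** *Let $Z$ have a positive density $g\in C^3(0,\infty)$ that is not a gamma density. Suppose that $(0,\infty)$ can be divided into $n+1$ intervals on each of which $a$ is monotone. Then $r'$ has at most $n$ zeros in $(0,\infty)$, counted with multiplicity. If $a$ is non-decreasing then $r'>0$, and if $a$ is non-increasing then $r'<0$.*

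*Proof.* See Appendix C. ∎

The criterion does not require the Laplace transform to be available. It also explains why non-monotone trajectories are seldom met: the usual densities have a monotone local shape. Table 1 gives examples. Its first row recovers a known result (Farrington et al., 2012; Enki et al., 2014), and its last two rows concern the families considered by Unkel (2017).

**Table 1.** Local shape and RFV of some continuous frailty distributions.

| Distribution | $a(z)$ | RFV |
|---|---|---|
| $g\propto z^{\alpha-1}e^{-\lambda z-z^\beta}$ | $\alpha+\beta(\beta-1)z^\beta$ | decreasing for $0<\beta<1$, increasing for $\beta>1$ |
| $g\propto z^{\alpha-1}e^{-\lambda z-\beta/z}$, $\beta>0$ | $\alpha+2\beta/z$ | decreasing |
| Log-normal $(\mu,\sigma^2)$ | $(1+\mu-\log z)/\sigma^2$ | decreasing |
| Normal $(\mu,\sigma^2)$ truncated at zero | $1+z^2/\sigma^2$ | increasing |
| Folded normal $(\mu,\sigma^2)$, $\mu>0$ | $1+y^2(\sigma^2/\mu^2-\operatorname{sech}^2y)$, $y=\mu z/\sigma^2$ | increasing for $\mu\le\sigma$, otherwise at most one stationary point |

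In the last row, $a'$ has the sign of $\sigma^2/\mu^2-(1-y\tanh y)\operatorname{sech}^2y$. The subtracted function decreases from one to zero and is negative thereafter.

### 3.4 Arbitrary frailty distributions

**Theorem 4.** *A function $\rho:[0,\infty)\to(0,\infty)$ is the RFV of a time-invariant frailty model with finite frailty variance if and only if it is constant or a profile.*

*Proof.* See Appendix D. ∎

Selection alone can therefore produce any finite or infinite succession of rises and falls, with exactly prescribed heights and times.

## 4 Discussion

Theorems 2 and 4 settle what the RFV curve alone reveals about a time-invariant frailty. Within finite mixtures, it gives a sharp lower bound on the number of classes. When that bound is met, it determines the frailty distribution up to scale and at most one further parameter. Without a restriction on the distribution, no profile is by itself evidence of a time-varying frailty. This gives an exact form to the confounding between selection and changing heterogeneity described by Enki et al. (2014).

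These statements use the freedom of the baseline. Restrictions do remain on the speed of the trajectory relative to the population survival function $S(t)=L(\Lambda_0(t))$. For instance, $(1+r)m=\mathrm E_s(Z^2)/\mathrm E_s(Z)$ is non-increasing, and hence so is $S\cdot\mathrm{RFV}/(1+\mathrm{RFV})$. A check of time-invariance must therefore use information beyond the curve, such as survival probabilities or the CRF at unequal times.

Our results concern population quantities. In the example of Section 3.1, the later peaks occur when almost no units survive, and class probabilities that unequal are unlikely to arise in a random search. How accurately peaks can be counted from censored data is a separate question.

## Appendix A: A zero count and the proof of Theorem 1

The quantities in (1) do not change when $L$ is multiplied by a constant, so we allow $L$ to be the transform of an unnormalized positive measure. Write $W$ for the Wronskian and $D=d/ds$. Since $W(L,L')=L^2v>0$, there is a unique monic second-order linear differential operator annihilating $L$ and $L'$, namely
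$$
\mathcal Tf=\frac{W(L,L',f)}{W(L,L')}=Lv\left(\frac{(f/L)'}{v}\right)'. \tag{2}
$$
For $f=sL'$ we have $(f/L)'/v=s-1/(rm)$. By (1), its derivative is $r'/(r^2m)$. Hence
$$
\mathcal T(sL')=-L'\,\frac{r'}{r}. \tag{3}
$$

The following form of Rolle's theorem goes back to Pólya (1922).

**Lemma 1.** *Let $u_1=L$, $u_2=L'$, $u_3,\dots,u_N$ be smooth on an open interval, and suppose that $W_j=W(u_1,\dots,u_j)$ has no zero there for $2\le j\le N$. If $f\in\operatorname{span}(u_1,\dots,u_N)$ and $f\notin\operatorname{span}(L,L')$, then $\mathcal Tf$ has at most $N-3$ zeros, counted with multiplicity.*

*Proof.* After lowering $N$ if necessary, the coefficient of $u_N$ in $f$ is nonzero. Put $F_j=W(u_1,\dots,u_j,f)$. Then $F_{N-1}$ is a nonzero multiple of $W_N$ and has no zeros. Jacobi's identity for Wronskians gives
$$
(F_j/W_{j+1})'=W_jF_{j+1}/W_{j+1}^2,\qquad 2\le j\le N-2.
$$
By Rolle's theorem, $F_j$ has at most one zero more than $F_{j+1}$. Thus $F_2=W_2\,\mathcal Tf$ has at most $N-3$ zeros. ∎

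Now let $L=\sum_{i=1}^kw_ie_i$, where $e_i(s)=e^{-z_is}$, $w_i>0$ and $k\ge2$. Define the *index* of the measure by $N=2k$ if $z_1>0$ and $N=2k-1$ if $z_1=0$. Let $U$ be the $N$-dimensional space spanned by all the $e_i$ and by those $se_i$ for which $z_i>0$.

**Lemma 2.** *If $f\in U\setminus\operatorname{span}(L,L')$, then $\mathcal Tf$ has at most $N-3$ real zeros, counted with multiplicity.*

*Proof.* Take as $u_1,\dots,u_N$ the list
$$
L,\ L';\qquad e_1,\ se_1,\ \dots,\ e_{k-2},\ se_{k-2};\qquad se_{k-1},\ se_k,
$$
omitting $se_1$ if $z_1=0$.

Suppose that $u_j$ belongs to the middle group. Then $u_3,\dots,u_j$ is a basis of the kernel of a monic operator $p(D)$ of order $j-2$. This operator is a product of the factors $D+z_1,\dots,D+z_i$, each taken once or twice, for some $i\le k-2$. The function $\tilde L=(-1)^{j}p(D)L$ is therefore a combination of $e_{i+1},\dots,e_k$ with positive coefficients. It has at least two terms, so $W(\tilde L,\tilde L')>0$. By row operations we may replace the last two rows of $W_j$ by the results of applying $p(D)$ and $Dp(D)$ to $u_1,\dots,u_j$. This gives
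$$
W_j=W(u_3,\dots,u_j)\,W(\tilde L,\tilde L')\ne0 .
$$

The span of the first two groups contains $e_{k-1}$ and $e_k$. Hence, if $u_j$ belongs to the last group, $u_1,\dots,u_j$ is a basis of the solutions of a linear differential equation with constant coefficients, and again $W_j$ has no zero. The full list is a basis of $U$, so Lemma 1 applies. ∎

The function $sL'$ lies in $U$ but not in $\operatorname{span}(L,L')$. By (3) and Lemma 2, $r'$ has at most $N-3$ real zeros. This proves the bounds in Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Fix $N\ge3$, and put $n=N-3$ and $k=\lceil N/2\rceil$. With the weights and the positive atoms as coordinates, the measures of index $N$ form an open subset of $\mathbb R^N$. Let $\mathcal M$ consist of those for which $r$ has $n$ distinct stationary points $s_1<\dots<s_n$ in $\mathbb R$.

By the bound just proved, these are simple zeros of $r'$. Thus $\mathcal M$ is open and the $s_i$ are smooth functions on it. Since $r(-\infty)=0$, the vector $\Phi=(r(s_1),\dots,r(s_n))$ lies in the open convex set
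$$
\mathcal C=\{c\in(0,\infty)^n:\ c_1>c_2<c_3>\cdots\}.
$$
The transformations
$$
L(s)\mapsto\kappa L(\beta s+\gamma),\qquad \kappa,\beta>0,\ \gamma\in\mathbb R, \tag{4}
$$
replace $r(s)$ by $r(\beta s+\gamma)$, so they preserve $\mathcal M$ and $\Phi$.

**Proposition 1.** *Every $c\in\mathcal C$ is the value of $\Phi$ at a measure in $\mathcal M$, and this measure is unique up to (4).*

*Proof.* For $N=3$, all transforms $w_1+w_2e^{-z_2s}$ are equivalent under (4), and there is nothing to prescribe. Let $N\ge4$.

The map $(s_1,L(s_1),m(s_1))$ takes each orbit of (4) in $\mathcal M$ diffeomorphically onto $\mathbb R\times(0,\infty)^2$. Consequently
$$
\mathcal X=\{s_1=0,\ L(0)=1,\ m(0)=1\}\subset\mathcal M
$$
is an $n$-dimensional manifold that meets each orbit once and transversally, and the projection $\mathcal M\to\mathcal X$ along orbits is continuous. We show that $\Phi:\mathcal X\to\mathcal C$ is bijective.

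*Step 1: $\Phi$ is a local diffeomorphism.* The derivatives of $L$ with respect to the coordinates are $e_i$ and $-w_ise_i$. They identify the tangent space of $\mathcal M$ with $U$, and that of the orbit with $\operatorname{span}(L,L',sL')$.

For a variation $f\in U$ of $L$, put $\eta=f/L$. The variations of $m$ and $v$ are $-\eta'$ and $\eta''$, so that of $r$ is $(\eta''+2v\eta'/m)/m^2$. At a stationary point, $v'/v=-2v/m$, and the displacement of the point has no first-order effect on the value of $r$. Comparison with (2) gives
$$
d\Phi_i(f)=\frac{(\mathcal Tf)(s_i)}{L(s_i)\,m(s_i)^2}.
$$

Suppose that $d\Phi(f)=0$, and choose $s_*$ with $r'(s_*)\ne0$. By (3), there is a $\lambda$ such that $\mathcal T(f-\lambda sL')$ vanishes at $s_*$. This function also vanishes at $s_1,\dots,s_n$, so it has $N-2$ zeros. Lemma 2 forces $f-\lambda sL'\in\operatorname{span}(L,L')$. Thus $f$ is tangent to the orbit, and $d\Phi$ is invertible on the tangent space of $\mathcal X$.

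*Step 2: $\Phi$ is proper.* Take a sequence in $\mathcal X$ whose images converge to some $c\in\mathcal C$. There is a constant $C$ such that $1/C\le r\le C$ on $[0,s_n]$ for every member of the sequence.

We first bound $s_n$. For $s\in[0,s_n]$, the size-biased distribution $zP_s(dz)/m(s)$ has mean $(1+r)m$. It gives mass at most $\frac12$ to $[0,m/2)$ and, by Markov's inequality, at most $\frac14$ to $(4(1+C)m,\infty)$. Some atom therefore lies in $[m/2,\,4(1+C)m]$. It follows that the range of $\log m$ on $[0,s_n]$ is covered by $k$ intervals of length $\log\{8(1+C)\}$. Since $m(0)=1$ and $(1/m)'=r$,
$$
s_n/C\le 1/m(s_n)\le\{8(1+C)\}^k .
$$

Next, the equation $r'(0)=0$ reads $\mathrm E(Z^3)=2\{\mathrm E(Z^2)\}^2-\mathrm E(Z^2)$. As $\mathrm E(Z^2)\le1+C$, the third moments are bounded.

Pass to a subsequence along which all $s_i$ and all weights converge, and all atoms converge in $[0,\infty]$. By the moment bound, the distributions converge weakly to one with mean one and variance $c_1>0$, and $L$, $L'$, $L''$ and $r$ converge locally uniformly on $[0,\infty)$. The limit has index $N^*\le N$. Equality holds only if the coordinates converge within the set of measures of index $N$.

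In the limit, $r(s_i)=c_i$, so the limiting points $0=s_1<\dots<s_n$ are distinct. The limiting $r$ is monotone, in alternating directions, on $[s_1,s_2],\dots,[s_n,\infty)$. It is strictly so because it is analytic and non-constant. Thus $s_2,\dots,s_n$ are stationary points. There is another in $(-\infty,0]$, because $r$ decreases to the right of zero and $r(-\infty)=0$. Appendix A gives $n\le N^*-3$, so $N^*=N$. The coordinates therefore converge, $r'(0)=0$ persists, and the limit lies in $\mathcal X$.

A proper local diffeomorphism is a covering map, and $\mathcal C$ is convex. Hence each connected component of $\mathcal X$ is mapped bijectively onto $\mathcal C$. It remains to show that there is exactly one component.

*Step 3: a non-empty connected subset of $\mathcal M$.* For $2\le i\le k-1$, put
$$
Q_i(s)=\sum_l\frac{w_l}{w_i}e^{-(z_l-z_i)s}\Big(\frac{z_l}{z_i}-1\Big)^2=\frac{\mathrm E_s\{(Z/z_i-1)^2\}}{P_s(Z=z_i)}.
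$$
Let $\mathcal S$ be the set of measures of index $N$ such that $z_{i+1}\ge\frac32z_i$ for all $i$, and such that for each $2\le i\le k-1$ there is a $\sigma_i\in\mathbb R$ with $Q_i(\sigma_i)\le1/100$.

For a measure in $\mathcal S$, we have $|m(\sigma_i)/z_i-1|\le1/10$ and $r(\sigma_i)\le1/81$. Define $\tau_i$ by $m(\tau_i)=(z_i+z_{i+1})/2$. Then
$$
r(\tau_i)\ge\Big(\frac{z_{i+1}-z_i}{z_{i+1}+z_i}\Big)^2\ge\frac1{25},\qquad
\tau_{k-1}<\sigma_{k-1}<\tau_{k-2}<\dots<\sigma_2<\tau_1 .
$$
Together with $r(-\infty)=0$, this yields at least $2k-4$ turning points, and one more if $z_1>0$, since then $r(\infty)=0$. Hence $\mathcal S\subset\mathcal M$.

Replacing $w_l$ by $w_le^{-tz_l^2}$ and $\sigma_i$ by $\sigma_i-2tz_i$ multiplies the $l$th term of $Q_i(\sigma_i)$ by $e^{-t(z_l-z_i)^2}$. For $t\ge0$, this deformation preserves $\mathcal S$. For large $t$, it carries any given compact set of measures with $z_{i+1}\ge\frac32z_i$ into $\mathcal S$. In particular, $\mathcal S$ is non-empty. Applying the deformation to the coordinate segment between two points of $\mathcal S$ shows that $\mathcal S$ is path connected.

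*Step 4: every component of $\mathcal X$ meets $\mathcal S$.* In a given component, take the measure with $\Phi=(1,\varepsilon,1,\varepsilon,\dots)$, for small $\varepsilon>0$. Its RFV has $k-2$ troughs. Write $m_j=m(s_{2j})$ for $1\le j\le k-2$.

The function $(1+r)m$ is the mean of the size-biased survivor distribution, so it is non-increasing and at most $z_k$. It equals $2m$ at the points $s_1,s_3,\dots$. Since $m$ decreases to $z_1$,
$$
z_k\ge2m_1,\qquad(1+\varepsilon)m_j\ge2m_{j+1},\qquad(1+\varepsilon)m_{k-2}\ge2z_1 .
$$
For $k=2$, the same argument gives $z_2\ge2z_1$, which suffices.

Because $r(s_{2j})=\varepsilon$, there is an atom $y_j$ with $|y_j/m_j-1|\le\sqrt\varepsilon$. For small $\varepsilon$, the numbers $z_k,y_1,\dots,y_{k-2},z_1$ are distinct, and each is at least $\frac32$ times the next. They are therefore all the atoms. Moreover,
$$
\mathrm E_{s_{2j}}\{(Z/y_j-1)^2\}\le\theta:=2\varepsilon/(1-\sqrt\varepsilon)^2 .
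$$
Every atom $z\ne y_j$ has $(z/y_j-1)^2\ge\frac19$, so $P_{s_{2j}}(Z=y_j)\ge1-9\theta$. Thus $Q_{k-j}(s_{2j})\le\theta/(1-9\theta)\le1/100$ for small $\varepsilon$, and the measure lies in $\mathcal S$.

The projection of $\mathcal S$ to $\mathcal X$ is non-empty, is connected, and meets every component. So $\mathcal X$ has exactly one component. ∎

*Proof of Theorem 2.* Consider a $k$-point distribution whose $r$ has $q$ turning points on $\mathbb R$. The number of peaks on $(-\infty,\infty]$ is $(q+1)/2$ if $z_1>0$ and $q/2+1$ if $z_1=0$. By Appendix A it is at most $k-1$, with equality exactly when the measure is in $\mathcal M$. Restricting $r$ to $[0,\infty]$ cannot increase the number of peaks. It preserves that number exactly when zero lies strictly before the second turning point, if there is one. In particular, the condition in the theorem is necessary.

For the converse, we may lower $k$ and assume that $\rho$ has exactly $k-1$ peaks. Put $N=2k$ if $\rho(\infty)=0$ and $N=2k-1$ otherwise. By the previous paragraph, any distribution with at most $k$ atoms that generates $\rho$ lies in $\mathcal M$, with zero on the first or second monotone branch of $r$.

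If $\rho$ increases initially, it has $N-3$ turning values. Proposition 1 provides a measure with these values, unique up to (4). On its first branch, $r$ takes the value $\rho(0)$ exactly once. Moving that point to zero and normalizing the total mass leaves only a change of scale free. The matching principle supplies the baseline and proves (i).

If $\rho$ decreases initially, it has $N-4$ turning values. Zero must then lie in $[s_1,s_2)$, where $s_2=\infty$ if $N=4$, so $c=r(s_1)\ge\rho(0)$. Conversely, given any $c\ge\rho(0)$, apply Proposition 1 to $c$ followed by the turning values of $\rho$. The value $\rho(0)$ is taken exactly once on $[s_1,s_2)$, and (ii) follows in the same way. ∎

## Appendix C: Proof of Theorem 3

The proof uses only that $L(s)=\int e^{-sz}g(z)\,dz$ is finite for all $s>0$, so $g$ itself need not be integrable. Put $\psi(z)=zg'(z)/g(z)$. Then $\psi''=-a'/z$, so $\psi$ is convex or concave on each of the given intervals $I_0<\dots<I_n$. After merging intervals, which can only lower $n$, we may assume that $\psi''\not\equiv0$ on each of them.

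Fix $s>0$. The derivative of $zg(z)e^{-sz}$ is $(1+\psi(z)-sz)g(z)e^{-sz}$, which changes sign finitely often. Hence $zg(z)e^{-sz}$ has limits at zero and infinity. Both limits are zero because $g(z)e^{-sz}$ is integrable. The derivative is therefore absolutely integrable with integral zero, which gives
$$
sL'(s)=-L(s)-\int_0^\infty\psi(z)e^{-sz}g(z)\,dz, \tag{5}
$$
with an absolutely convergent integral.

Let $h_j$ equal $\psi$ on $I_j$ and continue along its tangent lines outside $I_j$. Then $h_j$ is $C^1$, the functions $1,z,h_0,\dots,h_n$ are linearly independent, and $\psi-\sum_jh_j$ is affine. Define
$$
u_{j+3}(s)=\int_0^\infty h_j(z)e^{-sz}g(z)\,dz,\qquad j=0,\dots,n.
$$

Suppose that $W(L,L',u_3,\dots,u_{j+3})$ vanishes at some $s>0$. Then there is a nonzero combination $h$ of $1,z,h_0,\dots,h_j$ such that
$$
\int_0^\infty p(z)h(z)e^{-sz}g(z)\,dz=0
$$
for every polynomial $p$ of degree at most $j+2$. Now $h''$ has constant sign on each of $I_0,\dots,I_j$ and vanishes afterwards. It thus changes sign at most $j$ times, and $h$ changes sign at most $j+2$ times. We can therefore choose $p\ne0$ with $ph\ge0$, a contradiction.

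Lemma 1 now applies with $N=n+3$. By (5), $sL'$ lies in the span of $u_1,\dots,u_N$ and not in that of $L,L'$. Equation (3) gives the bound on the zeros of $r'$.

For the last assertion, write $\mathcal T(e^{-sz})=q_s(z)e^{-sz}$, where $q_s$ is a monic quadratic. Since $\mathcal TL=\mathcal TL'=0$, it is orthogonal under $P_s$ to all affine functions, and so has two distinct positive zeros. Let $\ell$ be the affine function that agrees with $\psi$ at these zeros. By (3) and (5),
$$
m\,r'/r=-\mathrm E_s\{q_s(Z)(\psi(Z)-\ell(Z))\}.
$$
If $a$ is non-decreasing, then $\psi$ is concave and $q_s(\psi-\ell)\le0$. Hence $r'\ge0$, and $r'$ has no zeros by the case $n=0$. The other case is symmetric. ∎

## Appendix D: Proofs of Theorem 4 and Corollary 1

### Necessity in Theorem 4

The function $r$ is positive and continuous on $[0,\infty)$ and analytic on $(0,\infty)$. It suffices to show that $r$ is constant if the zeros of $r'$ accumulate at zero. In that case, by Rolle's theorem, the zeros of every $r^{(j)}$, $j\ge1$, accumulate at zero as well.

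Suppose that $\mathrm E(Z^j)<\infty$ and $\mathrm E(Z^{j+1})=\infty$ for some $j\ge2$. Differentiating (1) gives
$$
r^{(j-1)}=LL^{(j+1)}/(L')^2+O(1)\qquad(s\downarrow0).
$$
Then $|r^{(j-1)}|\to\infty$, which is impossible. So all moments are finite, $r$ is smooth up to zero, and all its derivatives vanish there.

The equation $L''=(1+r)(L')^2/L$ now determines all moments of $Z$ recursively from $\mathrm E(Z)$ and $r(0)$. They agree with those of the gamma distribution with the same mean and variance. That distribution is determined by its moments, so $Z$ is gamma and $r$ is constant.

### Sufficiency in Theorem 4

Gamma frailties give the constants. Theorem 2 covers profiles with finitely many turning points and limit zero or infinity. Let $\rho$ be any other profile, with turning values $c_1,c_2,\dots$. If there are only $n$ of them, put $c_{n+1}=\rho(\infty)$.

We construct a density whose local shape varies so slowly that the survivor distributions are nearly gamma, a local version of the gamma limit of Abbring and van den Berg (2007). Theorem 3 excludes unwanted turning points, and a fixed point argument makes the turning values exact.

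*Step 1: a family of densities.* Put $\alpha_j=1/c_j$, and choose $\alpha_0>0$ so that $1/\rho(0)$ lies strictly between $\alpha_0$ and $\alpha_1$. The sequence $(\alpha_j)$ rises and falls alternately. If it is finite, extend it to an infinite positive sequence with this property. Choose $\delta_j>0$ so that the intervals $[\alpha_j-2\delta_j,\alpha_j+2\delta_j]$ lie in $(0,\infty)$, consecutive ones are disjoint, and the one with $j=0$ excludes $1/\rho(0)$. Let $K_j=[\alpha_j-\delta_j,\alpha_j+\delta_j]$, and let $\varepsilon_j$ and $M_j$ be the minimum and maximum of $K_0\cup\dots\cup K_{j+1}$.

Take lengths $1\le\ell_0\le\ell_1\le\cdots$ satisfying
$$
e^{-\varepsilon_j\ell_j}/\varepsilon_{j+1}\le2^{-j}/\ell_j, \tag{6}
$$
which holds whenever $\ell_j$ is large enough. Put $x_0=0$ and $x_{j+1}=x_j+\ell_j$. Fix a smooth non-decreasing function $\chi$ on $[0,1]$ that equals zero near $0$ and one near $1$.

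For $n\ge0$ and $b\in K_1\times\dots\times K_n$, set $b_0=\alpha_0$, $b_{n+1}=\alpha_{n+1}$ and
$$
A(x)=b_j+(b_{j+1}-b_j)\,\chi\big((x-x_j)/\ell_j\big)\qquad(x_j\le x\le x_{j+1},\ 0\le j\le n).
$$
Continue $A$ as a constant on either side, and define
$$
B(x)=\int_0^\infty A(x-u)e^{-u}\,du,\qquad g(z)=\frac1z\exp\Big\{-\int_0^{-\log z}B(x)\,dx\Big\}.
$$
The transform of $g$ is finite on $(0,\infty)$. Since $B+B'=A$, its local shape is $a(z)=A(-\log z)$. By Appendix C, the function $R(x)=1/r(e^x)$ has at most $n$ stationary points.

*Step 2: $R$ is close to $A$.* The substitution $z=e^{-x-u}$ gives
$$
\frac1{R}=\frac{G_0G_2}{G_1^2}-1,\qquad G_p(x)=\int_{\mathbb R}\exp\Big\{-pu-e^{-u}-\int_0^uB(x+w)\,dw\Big\}\,du .
$$
If $B(x+w)$ were replaced by the constant $A(x)$, we would obtain $G_p(x)=\Gamma(A(x)+p)$ and $R(x)=A(x)$.

For every $i$, and whatever $n$ and $b$ are, both $A$ and $B$ lie in $[\varepsilon_i,M_i]$ on $(-\infty,x_{i+1}]$. Fix $j$, and let $x\in[x_j,x_{j+1}]$ and $p\in\{0,1,2\}$. We have three bounds.

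- For $u\le0$, the integrand of $G_p$ is at most $\exp\{(M_j+2)|u|-e^{-u}\}$.
- For $0\le u\le x_{j+2}-x$, it is at most $e^{-\varepsilon_{j+1}u}$.
- For $i\ge j+2$, the range $x+u\in[x_i,x_{i+1}]$ contributes at most $e^{-\varepsilon_{i-1}\ell_{i-1}}/\varepsilon_i$. By (6), these contributions sum to at most $1/\ell_j$.

Put $\ell=\ell_{\max(j-1,0)}$. On $[x-\ell,x+\ell]$ we have $|A'|\le M_{j+1}\max\chi'/\ell$. Hence $B(x+w)-A(x)\to0$ as $\ell\to\infty$, uniformly for bounded $w$. With the three bounds, this gives $G_p(x)-\Gamma(A(x)+p)\to0$, and so $R(x)-A(x)\to0$. The convergence is uniform in $x\in[x_j,x_{j+1}]$, in $n$ and $b$, and in the other lengths.

Each length is thus subject to only finitely many lower bounds, and we can fix the lengths so that, for all $j$, $n$ and $b$,
$$
|R-A|\le\min(\delta_j,\delta_{j+1})\quad\text{on }[x_j,x_{j+1}]. \tag{7}
$$

*Step 3: exact turning values.* By (7), $|R(x_j)-\alpha_j|\le2\delta_j$ for $0\le j\le n+1$, so these values rise and fall alternately. Hence $R'$ takes alternating signs at points $y_j\in(x_j,x_{j+1})$, $0\le j\le n$, and has zeros $\xi_j\in(y_{j-1},y_j)$, $1\le j\le n$. By Step 1 it has no others.

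Suppose that $\xi_j$ is a local maximum; minima are treated in the same way. The maximum of $R$ on $[x_{j-1},x_{j+1}]$ is attained in the interior, and $\xi_j$ is the only local maximum there. So $\Psi_j(b):=R(\xi_j)$ equals this maximum and is continuous in $b$. The maximum of $A$ on the same interval is $b_j$, and (7) gives $|\Psi_j(b)-b_j|\le\delta_j$.

The continuous map
$$
b\mapsto\big(\alpha_j+b_j-\Psi_j(b)\big)_{j=1}^n
$$
therefore sends $K_1\times\dots\times K_n$ into itself. By Brouwer's theorem it has a fixed point, at which $R(\xi_j)=\alpha_j$ for all $j\le n$.

*Step 4: conclusion.* If $\rho$ has $n$ turning points, we use this function $g$. Since $B(x)\to\alpha_{n+1}$, dominated convergence gives $R(\infty)=\alpha_{n+1}=1/\rho(\infty)$.

If $\rho$ has infinitely many turning points, take a fixed point for each $n$. Pass to a diagonal subsequence along which every $b_j$ and every $\xi_j\in[x_{j-1},x_{j+1}]$ converges. Then $A$, $B$ and $g$ converge locally uniformly. By the bounds in Step 2, the $G_p$ converge locally uniformly on $[0,\infty)$ to the corresponding finite integrals for the limiting $g$. In the limit, $R(\xi_j)=\alpha_j$, $\xi_j\to\infty$, and $R$ is monotone on $[0,\xi_1]$ and on every $[\xi_j,\xi_{j+1}]$. It is strictly monotone there because it is analytic and non-constant.

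In both cases $|R(0)-\alpha_0|\le2\delta_0$, so $R(x_*)=1/\rho(0)$ for some $x_*\in(0,\xi_1)$. Put $s_*=e^{x_*}$, and give $Z$ the density proportional to $e^{-s_*z}g(z)$. It has finite variance, and its RFV on the generic time scale is $r(s_*+s)$. This is a profile with the same initial value, turning values and, where applicable, limit as $\rho$. The matching principle completes the proof of Theorem 4. ∎

### Proof of Corollary 1

Put $d=z_2-z_1$ and $C=P(Z=z_2)/P(Z=z_1)$. By dominated convergence,
$$
\mathrm E_s\{(Z-z_1)^j\}\sim Cd^je^{-ds}\qquad(s\to\infty,\ j=1,2,3).
$$
Since $-v'$ is the third central moment under $P_s$, we get $v'/v\to-d$. Also $v/m\to0$ if $z_1>0$, and $v/m\to d$ if $z_1=0$. Thus $(\log r)'=v'/v+2v/m$ tends to $-d$ or $d$, respectively.

So $r$ is ultimately strictly monotone, with the limit found by Bardo and Unkel (2023). By Theorem 4 it is a profile, and it therefore has finitely many turning points. The last assertion follows from Theorem 2. ∎
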